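\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[text={33pc,605pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pst}{\mathcal{P}_\theta}
\newcommand{\SI}{\mathscr{I}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\title[Modified log-Sobolev, vacant volume, relative entropy]
{Modified log-Sobolev inequalities, vacant volume and specific relative entropy}
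\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a one-page proof of Steenbeck's theorem: if a stationary simple point
process on $\R^d$ satisfies a modified logarithmic Sobolev inequality with unit
birth rate, then every other such process has positive specific relative
entropy with respect to it. We test the inequality on the volume left vacant
by a germ--grain model. The same computation works when the birth rate is the
Papangelou intensity of the process. This case was previously proved for
superstable pair interactions through a large deviation principle. It now
needs neither large deviations nor an assumption on the interaction.
\end{abstract}

\maketitle

\section{Modified logarithmic Sobolev inequalities, void probabilities and
uniqueness of translation-invariant Gibbs measures}

Logarithmic Sobolev inequalities \cite{Gro75} express fast relaxation of a
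reversible dynamics. By an argument of Herbst, they also force its equilibrium
to be concentrated, see \cite{Led99}. For birth-and-death dynamics in the
continuum one works with a modified inequality, proved for the Poisson process
by Wu \cite{Wu00} and for weakly interacting gases in finite volume by Dai Pra
and Posta \cite{DPP13}. Steenbeck \cite{Ste26} showed that such an inequality
obstructs the coexistence of translation-invariant phases. The aim of this
note is a simpler proof of his results. We begin with the setting.

Let $\Omega$ be the space of locally finite subsets $\eta$ of $\R^d$, viewed
also as simple counting measures. For a bounded Borel set $B$, written
$B\Subset\R^d$, let $|B|$ be its volume, $\eta_B=\eta\cap B$ and
$N_B(\eta)=\#\eta_B$. The variables $N_B$ generate a $\sigma$-algebra $\Fcal$,
and those with $B\subseteq\Lambda$ generate $\Fcal_\Lambda$. A function is
\emph{local} if it is $\Fcal_\Lambda$-measurable for some
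$\Lambda\Subset\R^d$. We write $\Pst$ for the set of translation-invariant
probability measures on $(\Omega,\Fcal)$, $\nu[F]$ for expectations, and
$\nu_\Lambda$ for the restriction of $\nu$ to $\Fcal_\Lambda$.

The relative entropy in $\Lambda$ is
$I_\Lambda(\mu\,|\,\nu)=\mu[\log(\dd\mu_\Lambda/\dd\nu_\Lambda)]$, or $\infty$
if there is no density. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 I_\Lambda(\mu\,|\,\nu)\ge \mu[G]-\log\nu[\e^{G}]
 \qquad\text{for bounded $\Fcal_\Lambda$-measurable $G$.}
\end{equation}
With $\Lambda_n=[-n,n]^d$, the \emph{specific relative entropy} is
\[
 \SI(\mu\,|\,\nu)=\liminf_{n\to\infty}
 \frac{I_{\Lambda_n}(\mu\,|\,\nu)}{|\Lambda_n|}.
\]
We take the lower limit so that convergence need not be assumed.

Put $D_yG(\eta)=G(\eta+\delta_y)-G(\eta)$ and
$\Ent_\nu[G]=\nu[G\log G]-\nu[G]\log\nu[G]$. A measurable $b\ge0$ is a
\emph{Papangelou intensity} of $\nu$ if the \emph{GNZ equation}
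\begin{equation}\label{eq:gnz}
 \nu\Big[\int_{\R^d} b(y,\eta)\,w(y,\eta)\,\dd y\Big]
 =\nu\Big[\sum_{y\in\eta}w(y,\eta-\delta_y)\Big]
\end{equation}
holds for all measurable $w\ge0$. The two inequalities considered in
\cite{Ste26} are
\begin{align}
 \Ent_\nu[G]&\le c\,\nu\Big[\int_{\R^d}(D_yG)(D_y\log G)\,\dd y\Big],
 \tag{MLSI--1}\label{mlsi1}\\
 \Ent_\nu[G]&\le c\,\nu\Big[\int_{\R^d}b(y,\cdot)\,(D_yG)(D_y\log G)\,\dd y\Big],
 \tag{MLSI--b}\label{mlsib}
\end{align}
each required for all bounded local $G>0$. The constant can always be
increased, so we take $c\ge1$ throughout.

The motivating examples are Gibbs measures. Let $H$ be a translation-invariant
energy on finite configurations, with conditional energies
$H_\Lambda(\eta)=\lim_n\big(H(\eta_{\Lambda_n})-H(\eta_{\Lambda_n\setminus\Lambda})\big)$,
and let $\pi$ be the Poisson process of unit intensity. We call $\nu\in\Pst$ a
\emph{Gibbs measure} if it solves the DLR equations: for each
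$\Lambda\Subset\R^d$, given the configuration $\omega_{\Lambda^c}$ outside
$\Lambda$, the configuration $\xi$ inside has a $\pi_\Lambda$-density
proportional to $\exp(-H_\Lambda(\xi\cup\omega_{\Lambda^c}))$. Such a measure
satisfies \eqref{eq:gnz} with $b=\e^{-h}$, where $h(y,\eta)$ is the energy
needed to add $y$ to $\eta$ \cite{NZ79}.

\begin{example}[Area interaction]\label{ex:area}
Here $H(\xi)$ is a real constant times the volume of the union of the balls of
a fixed radius $R$ around the points of $\xi$. For suitable parameters there
are several Gibbs measures \cite{Rue71,CCK95}.
\end{example}

\begin{example}[Stable regular pair interactions]\label{ex:pair}
Here $H(\xi)=\sum_{\{x,y\}\subseteq\xi}\varphi(x-y)$, summed over pairs of
distinct points, with $\varphi\colon\R^d\to\R$ even and measurable.
\emph{Stability} means that $H(\xi)\ge-A\,\#\xi$ for some constant $A$; it is
implied by superstability. \emph{Regularity} means that
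\[
 \varphi(x)\ge-\psi(|x|)\ \text{ for all }x,\qquad
 \varphi(x)\le\psi(|x|)\ \text{ for }|x|\ge r,
\]
for some $r\in\N$ and some decreasing $\psi\colon[0,\infty)\to[0,\infty)$ with
$\int_0^\infty\psi(s)s^{d-1}\dd s<\infty$. In this example Gibbs measures are
required to be \emph{tempered}: almost surely,
$\sup_n|\Lambda_n|^{-1}\sum_{i\in\Lambda_n\cap\Z^d}N_{i+\Lambda_1}^2<\infty$.
\end{example}

The main theorem of \cite{Ste26}, Theorem~1.4 there, says that \eqref{mlsi1}
for $\nu\in\Pst$ implies $\SI(\mu\,|\,\nu)>0$ for all
$\mu\in\Pst\setminus\{\nu\}$. Theorem~1.7 there derives the same conclusion
from \eqref{mlsib}, when $\nu$ is a tempered Gibbs measure of a superstable
regular pair interaction. Both proofs follow the lattice strategy of
\cite{CMRU20,CR22} and insert a spatial average into \eqref{eq:jensen}. The
observable being averaged is $\pm\exp(-\sum_{x\in\eta}g(x))$, and the gradient
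of the average is estimated by a convolution lemma. Under \eqref{mlsib}, this
estimate leaves the expected number of points under a tilted measure to be
controlled. That takes a second argument, with periodized empirical fields,
Georgii's large deviation principle \cite{Geo94} and a lower bound on its rate
function.

We use a geometric observable instead. Attach a copy of a fixed set, a
\emph{grain}, to every point, and measure the volume of a large box that stays
uncovered. Deleting a point uncovers only what its grain covered alone, and
these regions are disjoint for different points. So the effects of all possible
deletions add up to at most the volume of the box, \emph{however many points
there are}. The number of points never has to be estimated, and one
computation proves both theorems, with an explicit bound.

\begin{theorem}[Either MLSI gives positive specific relative entropy]
\label{thm:main}
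Let $\nu\in\Pst$ and $c\ge1$. Assume that $\nu$ satisfies \eqref{mlsi1}, or
that $\nu$ has a Papangelou intensity $b$ and satisfies \eqref{mlsib}. Then,
for all $\mu\in\Pst$ and $B\Subset\R^d$,
\begin{equation}\label{eq:main}
 \SI(\mu\,|\,\nu)\ \ge\
 \frac{\big(\mu(N_B=0)-\nu(N_B=0)\big)^2}{8c\,\max\{1,|B|\}^2}.
\end{equation}
In particular, $\SI(\mu\,|\,\nu)>0$ for every $\mu\in\Pst\setminus\{\nu\}$.
\end{theorem}

No condition is imposed on $b$, and no moment condition on $\mu$ or $\nu$. In
particular, the tail bound asked for in \cite[Remark~1.8]{Ste26} is not
needed.

The proof also covers \cite[Proposition~1.9]{Ste26}, where a concentration
bound is assumed in place of an MLSI. We need only the following part of that
assumption: for all $\alpha,\beta,\lambda>0$ and all bounded local $F$ with
$|D_yF|\le\beta$ and $\int|D_yF|^2\dd y\le\alpha^2$,
\begin{equation}
 \log\nu\big[\e^{\lambda(F-\nu[F])}\big]
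 \le c\,\alpha^2\lambda\,\frac{\e^{\beta\lambda}-1}{\beta}.
 \tag{MGF--CI}\label{mgf}
\end{equation}

\begin{proposition}[Concentration suffices]\label{prop:mgf}
The conclusions of Theorem~\ref{thm:main} hold for every $\nu\in\Pst$ that
satisfies \eqref{mgf} with a constant $c\ge1$.
\end{proposition}

Uniqueness follows at once for any interaction whose Gibbs measures have zero
specific relative entropy with respect to each other. This is one half of the
Gibbs variational principle, and it gives the applications made in
\cite{Ste26}.

\begin{corollary}[Uniqueness]\label{cor:unique}
In Example~\ref{ex:area}, a translation-invariant Gibbs measure satisfying
\eqref{mlsi1}, \eqref{mlsib} or \eqref{mgf} is the only translation-invariant
Gibbs measure. In Example~\ref{ex:pair}, the same holds within the class of
tempered measures.
\end{corollary}

Thus all three inequalities fail, for every translation-invariant Gibbs
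measure, in the coexistence regime of the area interaction.

\begin{remark}[Origin of the ingredients]
We keep from \cite{CR22,Ste26} the use of \eqref{eq:jensen} on a spatial
average, and from \cite{Wu00,Ste26} the use of Herbst's argument. Births are
traded for deaths through \eqref{eq:gnz} in \cite{Ste26}, and earlier for
Poisson processes in \cite{BP16}. Concentration of the covered volume of a
Poisson Boolean model is studied by Gieringer and Last \cite{GL18}, who note
that its deletion increments sum to the volume covered exactly once. That void
probabilities determine a simple point process is R\'enyi's theorem, see
\cite[Chapter~6]{LP17}. Our contribution is the observation that these last
two facts make the vacant volume a sufficient test function for both
inequalities, so that the convolution lemma and the whole large deviation
argument can be dropped.
\end{remark}

Two recent works reach related conclusions from other hypotheses. G\"obel et
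al.\ \cite{GJM+26} deduce uniqueness from uniform finite-volume spectral gaps,
for repulsive potentials with exponential decay. Erbar, Huesmann and Stange
\cite{EHS26} bound the specific relative entropy from below in terms of a
transport distance, for a class of repulsive finite-range models under a
Dobrushin-type condition.

\section{Proofs}

Section~\ref{sec:main} contains the complete proofs of Theorem~\ref{thm:main}
and Proposition~\ref{prop:mgf}. Section~\ref{sec:unique} serves only
Corollary~\ref{cor:unique}. It verifies the required half of the variational
principle, which \cite{Ste26} takes as known, and can be skipped by a reader
who does the same.

\subsection{Dirichlet forms with birth rates $1$ and $b$}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\in\N$ with $B\subseteq\Lambda_k$, and put $v=\max\{1,|B|\}$ and
$\varrho=\mu(N_B=0)-\nu(N_B=0)$. For $\Lambda=\Lambda_n$, consider the vacant
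volume
\[
 F(\eta)=\Big|\Lambda\setminus\bigcup_{y\in\eta}(y-B)\Big|
 =\int_\Lambda\mathbf 1\{N_{x+B}(\eta)=0\}\,\dd x .
\]
It is bounded and $\Fcal_{\Lambda_{n+k}}$-measurable, and
$\mu[F]-\nu[F]=\varrho|\Lambda|$ by translation invariance. For every
configuration $\eta$,
\begin{equation}\label{eq:geometry}
 |D_yF(\eta)|\le v,\qquad
 \int_{\R^d}|D_yF(\eta)|\,\dd y\le v|\Lambda|,\qquad
 \sum_{y\in\eta}|D_yF(\eta-\delta_y)|\le|\Lambda|.
\end{equation}
The first two bounds hold because $|D_yF|\le|\Lambda\cap(y-B)|$, whose integral
over $y$ is $|B||\Lambda|$. In the third, the term of $y$ is the volume of the
part of $\Lambda$ covered by $y-B$ and by no other grain, and these parts are
disjoint.

Let $|\lambda|\le1/v$. If $\eta'$ arises from $\eta$ by adding or deleting one
point and $\Delta=F(\eta')-F(\eta)$, then $|\Delta|\le v$. Since
$s(\e^s-1)\le2s^2$ for $|s|\le1$,
\[
 \big(\e^{\lambda F(\eta')}-\e^{\lambda F(\eta)}\big)
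 \big(\lambda F(\eta')-\lambda F(\eta)\big)
 \le 2v\lambda^2\,|\Delta|\,\e^{\lambda F(\eta)}.
\]
Take $G=\e^{\lambda F}$. In \eqref{mlsi1}, the left-hand side above is
integrated over the additions $\eta'=\eta+\delta_y$. In \eqref{mlsib},
rewritten by \eqref{eq:gnz}, it is summed over the deletions
$\eta'=\eta-\delta_y$, as it is nonnegative and symmetric in $\eta,\eta'$. In
either case \eqref{eq:geometry} gives
\[
 \Ent_\nu[\e^{\lambda F}]\le2cv^2\lambda^2|\Lambda|\,\nu[\e^{\lambda F}].
\]

Now comes Herbst's argument. The function
$u(\lambda)=\lambda^{-1}\log\nu[\e^{\lambda F}]$ extends continuously by
$u(0)=\nu[F]$, and
$u'(\lambda)=\Ent_\nu[\e^{\lambda F}]/(\lambda^2\nu[\e^{\lambda F}])$ for
$\lambda\ne0$. By the mean value theorem,
\begin{equation}\label{eq:laplace}
 \log\nu\big[\e^{\lambda(F-\nu[F])}\big]=\lambda\big(u(\lambda)-u(0)\big)
 \le2cv^2\lambda^2|\Lambda|\qquad\text{for }|\lambda|\le1/v.
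\end{equation}
Apply \eqref{eq:jensen} to $\lambda(F-\nu[F])$ with $\lambda=\varrho/(4cv^2)$,
which is admissible since $|\varrho|\le1$ and $c,v\ge1$. We obtain
\[
 I_{\Lambda_{n+k}}(\mu\,|\,\nu)\ge(\lambda\varrho-2cv^2\lambda^2)|\Lambda_n|
 =\frac{\varrho^2}{8cv^2}\,|\Lambda_n|.
\]
As $|\Lambda_n|/|\Lambda_{n+k}|\to1$, this proves \eqref{eq:main}.

Finally, if $\SI(\mu\,|\,\nu)=0$, then $\mu$ and $\nu$ agree on all events
$\{N_B=0\}$. This family is closed under finite intersections. It generates
$\Fcal$, because configurations are simple and so
$N_B=\lim_m\sum_Q\mathbf 1\{N_{B\cap Q}\ne0\}$, where $Q$ runs over the
half-open dyadic cubes of side $2^{-m}$. Hence $\mu=\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
By \eqref{eq:geometry}, the bound \eqref{mgf} applies to $F$ and $-F$ with
$\beta=v$ and $\alpha^2=v^2|\Lambda|$. Since $\e^s-1\le2s$ on $[0,1]$, it
yields \eqref{eq:laplace}. The rest of the proof is unchanged.
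\end{proof}

\subsection{Specific relative entropy between Gibbs measures}\label{sec:unique}

Write $C=[0,1]^d$.

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Let $\mu,\nu$ be Gibbs measures, with $\nu$ satisfying one of the three
inequalities.

In Example~\ref{ex:area}, balls centred on opposite sides of
$\partial\Lambda_n$ overlap only within distance $R$ of $\partial\Lambda_n$.
So $|H_{\Lambda_n}(\xi\cup\omega_{\Lambda_n^c})-H(\xi)|\le s_n=O(n^{d-1})$,
uniformly in $\xi\subseteq\Lambda_n$ and $\omega$. The DLR equations give
$\mu_{\Lambda_n}\le\e^{4s_n}\nu_{\Lambda_n}$. Hence $\SI(\mu\,|\,\nu)=0$, and
$\mu=\nu$ by Theorem~\ref{thm:main} or Proposition~\ref{prop:mgf}.

In Example~\ref{ex:pair}, let
$M=\limsup_n|\Lambda_n|^{-1}\int_{\Lambda_n}N_{x+C}^2\,\dd x$. By temperedness,
$M$ is almost surely finite under both measures. It is unchanged by
translations and by modifications in a bounded set. So, for large $t$, the
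measures $\mu^t=\mu(\,\cdot\,|\,M\le t)$ and $\nu^t=\nu(\,\cdot\,|\,M\le t)$
are again tempered translation-invariant Gibbs measures. Translation invariance
and the reverse Fatou lemma give $\mu^t[\min\{N_C^2,m\}]\le\mu^t[M]\le t$ for
every $m$. Thus $\mu^t[N_C^2]\le t$, and likewise for $\nu^t$. By
Lemma~\ref{lem:zero} below, $\SI(\mu^t\,|\,\nu^t)=0$. Since
\[
 I_\Lambda(\mu^t\,|\,\nu)\le I_\Lambda(\mu^t\,|\,\nu^t)-\log\nu(M\le t),
\]
also $\SI(\mu^t\,|\,\nu)=0$, and so $\mu^t=\nu$. Letting $t\to\infty$ gives
$\mu=\nu$.
\end{proof}

It remains to prove the lemma. The argument is a version of the classical
comparison of boundary conditions across an empty corridor.

\begin{lemma}\label{lem:zero}
In Example~\ref{ex:pair}, let $\mu,\nu\in\Pst$ be Gibbs measures with
$\mu[N_C^2],\nu[N_C^2]\le t<\infty$. Then $\SI(\mu\,|\,\nu)=0$.
\end{lemma}

\begin{proof}
Put $\Psi_n(\eta,\omega)=\sum_{x\in\eta\cap\Lambda_n}
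\sum_{y\in\omega\setminus\Lambda_n}\psi(|x-y|)$. Suppose that each of
$\eta,\omega$ has law $\mu$ or $\nu$, with any dependence between them.
Splitting space into unit cubes and using Cauchy--Schwarz, we find that the
mean of $\Psi_n(\eta,\omega)$ is at most
\[
 \varepsilon_n:=t\sum_{j\in\Z^d}\psi\big(\operatorname{dist}(C,j+C)\big)\,
 \#\{i\in\Z^d: i+C\subseteq\Lambda_n,\ i+j+C\not\subseteq\Lambda_n\}.
\]
The weights are summable. The cardinalities are at most $|\Lambda_n|$, and are
$O(n^{d-1})$ for fixed $j$. So $\varepsilon_n=o(n^d)$ by dominated convergence.

On configurations in $\Lambda_n$ we use the reference measure
$\sigma_n=\e^{|\Lambda_n|}\pi_{\Lambda_n}$. It gives mass one to the empty
configuration, and it is the restriction of $\sigma_{n+r}$ to the
configurations contained in $\Lambda_n$. Let
\[
 p_n(\xi\,|\,\omega)
 =Z_n(\omega)^{-1}\exp\big(-H_{\Lambda_n}(\xi\cup\omega_{\Lambda_n^c})\big)
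\]
be the conditional $\sigma_n$-density in the DLR equations, so that $Z_n\ge1$.
For $\xi\subseteq\Lambda_n$, regularity gives
\begin{equation}\label{eq:kernels}
 p_n(\xi\,|\,\omega)\le\frac{\e^{-H(\xi)+\Psi_n(\xi,\omega)}}{Z_n(\omega)},
 \qquad
 p_{n+r}(\xi\,|\,\omega)\ge\frac{\e^{-H(\xi)-\Psi_n(\xi,\omega)}}{Z_{n+r}(\omega)}.
\end{equation}
By the DLR equations, the first bound and stability,
\[
 \nu\big[Z_n(\eta)\,\e^{-\Psi_n(\eta,\eta)}\big]\le\int\e^{-H}\dd\sigma_n
 \le\exp(\e^A|\Lambda_n|).
\]
Jensen's inequality yields $\nu[\log Z_n]\le\e^A|\Lambda_n|+\varepsilon_n$, and
the same holds for $\mu$. Therefore $a_n:=\mu[\log Z_n]+\nu[\log Z_n]$ is
nonnegative and $O(n^d)$.

Let $q_n$ be the $\sigma_n$-density of $\nu_{\Lambda_n}$. Keeping only the
configurations with no point in $\Lambda_{n+r}\setminus\Lambda_n$, we get
$q_n(\xi)\ge\int p_{n+r}(\xi\,|\,\omega)\,\nu(\dd\omega)$ for almost every
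$\xi$. By Jensen's inequality and the second bound in \eqref{eq:kernels},
\[
 \log q_n(\xi)\ge-H(\xi)-\int\Psi_n(\xi,\omega)\,\nu(\dd\omega)
 -\nu[\log Z_{n+r}].
\]
The measure $\mu_{\Lambda_n}$ is the $\mu$-mixture of the measures
$p_n(\cdot\,|\,\omega)\sigma_n$. So convexity of relative entropy and the first
bound in \eqref{eq:kernels} give
\[
 I_{\Lambda_n}(\mu\,|\,\nu)
 \le\mu\Big[\log\frac{p_n(\eta_{\Lambda_n}\,|\,\eta)}{q_n(\eta_{\Lambda_n})}\Big]
 \le\nu[\log Z_{n+r}]-\mu[\log Z_n]+2\varepsilon_n .
\]
Adding the same bound for $I_{\Lambda_n}(\nu\,|\,\mu)\ge0$, we obtain
$I_{\Lambda_n}(\mu\,|\,\nu)\le a_{n+r}-a_n+4\varepsilon_n$. This telescopes
along the multiples of $r$:
\[
 \sum_{\ell=1}^m I_{\Lambda_{\ell r}}(\mu\,|\,\nu)
 \le a_{(m+1)r}+4\sum_{\ell=1}^m\varepsilon_{\ell r}=o(m^{d+1}).
\]
If $\SI(\mu\,|\,\nu)$ were positive, the left-hand side would be at least of
order $m^{d+1}$.
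\end{proof}

\end{document}
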